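# A SHORT PROOF OF THE SUBDERIVATIVE CHAIN RULE FOR NON-AMENABLE COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Mohammadi's exact chain rule for the subderivative of $g\circ F$, where $g$ is Lipschitz continuous relative to its domain and $F$ is semi-differentiable. We show that both sides of the chain rule are lower limits of the same function of one real variable. They can differ only in the step sizes along which the limit is taken, and directional metric subregularity makes these agree. The argument also identifies the weakest condition on the domains under which the chain rule holds for all such $g$. We also shorten the proof of the $O(\varepsilon^{-2})$ rate of the subderivative method.

## 1 Introduction

Our starting point is the composite model
$$\text{minimize}\quad f(x):=(g\circ F)(x)\quad\text{subject to}\quad x\in\mathbb R^n, \tag{1.1}$$
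in which $g:\mathbb R^m\to\overline{\mathbb R}:=(-\infty,\infty]$ need not be convex and $F:\mathbb R^n\to\mathbb R^m$ need not be differentiable. Mohammadi [10] analyzes (1.1) through the subderivative
$$\mathrm df(\bar x)(w):=\liminf_{t\downarrow0,\ w'\to w}\frac{f(\bar x+tw')-f(\bar x)}{t}. \tag{1.2}$$
That analysis rests on the chain rule [10, Theorem 3.4],
$$\mathrm df(\bar x)(w)=\mathrm dg\big(F(\bar x)\big)\big(\mathrm dF(\bar x)(w)\big). \tag{1.3}$$
We have three aims:

- to give a simpler proof of (1.3) under exactly the assumptions of [10],
- to determine which qualification condition (1.3) needs,
- to obtain both convergence theorems of [10] from one short argument.

### 1.1 Our Contribution

The known proof of (1.3) establishes two inequalities. For the harder one, it takes a minimizing sequence for $g$, corrects it into a feasible sequence for $f$, and estimates the difference between the two sequences of quotients.

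We instead remove the variable $w'$ from (1.2) at the outset. Put $\bar y:=F(\bar x)$ and $v:=\mathrm dF(\bar x)(w)$, and let $h$ be a finite Lipschitz function that agrees with $g$ on $\operatorname{dom}g$ near $\bar y$. Every finite difference quotient on either side of (1.3) then equals
$$q(t):=\frac{h(\bar y+tv)-h(\bar y)}{t} \tag{1.4}$$
up to $o(1)$. It only remains to check that the two sides admit the same step sizes $t$, and this check involves no function values. The complete proof consists of Lemma 3.2 and Theorem 3.3, together with the explicit formula (2.4) for $h$.

Section 2 contains two motivating examples, the earlier work, and the definitions. Section 3 proves the chain rule and then shows that the condition isolated by the proof cannot be weakened. Section 4 treats the subderivative method.

## 2 Examples

The following examples explain why we keep track of step sizes. Neither is used in the proofs. In both, $\bar x=0$ and $\operatorname{dom}g=D:=\mathbb R\times\{0\}$. We write $\delta_C$ for the indicator function of a set $C$ and $T_C$ for its tangent cone.

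**Example 2.1 (matching tangent cones is not enough).** Let $E:=\{0\}\cup\{\pm2^j\mid j\in\mathbb Z\}$ and
$$F(x):=\big(x,\ x\operatorname{dist}(x;E)\big),\qquad g(y):=\delta_D(y)-\operatorname{dist}(y_1;E).$$
Then $F'(0)=(1,0)$ and $f=\delta_E$. The Abadie condition $T_{\operatorname{dom}f}(0)=\{w\mid F'(0)w\in T_D(0)\}$ holds, since both sets equal $\mathbb R$. Yet $\mathrm df(0)(1)=0$, while the steps $t_k=3\cdot2^{-k}$ give $\mathrm dg(0)(1,0)\le-1/3$. The chain rule fails because these steps are available in $\operatorname{dom}g$ but not in $\operatorname{dom}f$.

**Example 2.2 (an error bound is more than is needed).** Let $F(x):=\big(x_1,(x_2-x_1^2)^2\big)$ and $w:=(1,0)$, and let $g$ be Lipschitz on $D$. Then $\operatorname{dom}f$ is a parabola and $\operatorname{dist}(tw;\operatorname{dom}f)\sim t^2$, whereas $\operatorname{dist}(F(tw);D)=t^4$. So the subregularity condition (2.3) below fails. However, both distances are $o(t)$, and Remark 3.4 will show that this suffices for (1.3).

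### 2.1 Related works

- **Chain rules for the subderivative**

Mohammadi, Mordukhovich and Sarabi [12, Theorem 3.4] proved (1.3) for differentiable $F$ under metric subregularity. Mohammadi and Mordukhovich [11, Theorem 4.3] extended this to normed spaces, and showed that the Abadie condition suffices if $g$ is also epi-differentiable. The directional, semi-differentiable version is [10, Theorem 3.4]. Its proof adapts that of [12] and is the simplest earlier proof we know. Related calculus for tangent sets under subregularity or calmness appears in [4, 6]. Our distance estimate (3.3) is the standard one, and it also occurs in [10].

Our other ingredients have precedents as well. The extension formula is McShane's [9], and it is classical that the direction in (1.2) may be frozen for a Lipschitz function. Comparing sets along a fixed sequence of scales is the idea behind Dovgoshey's tangent equivalence [5]. Cluster values of difference quotients are central to the Lipschitz chain rule of Maleva and Preiss [8]; see also [7], where Lipschitz extensions are used. We have not found formula (3.1) or Proposition 3.5 in the literature.

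- **Descent methods**

The rate in Section 4 is due to [10, Theorems 4.7 and 4.8]. Like the original proof, ours follows the classical analysis of Armijo's rule [2], [3, Chapter 4], and we claim only a more economical arrangement. Recent methods based on a nonsmooth descent inequality can be found in [1].

### 2.2 Preliminaries

We write $t_k\downarrow0$ if $t_k>0$ and $t_k\to0$, and we set $\inf\emptyset=\infty$. Points outside $\operatorname{dom}f$ give the quotient $\infty$ in (1.2). Hence, for $\bar x\in\operatorname{dom}f$, the definition reads
$$\mathrm df(\bar x)(w)=\inf\Big\{\liminf_{k\to\infty}\frac{f(x_k)-f(\bar x)}{t_k}\ \Big|\ t_k\downarrow0,\ \ x_k\in\operatorname{dom}f,\ \ x_k=\bar x+t_kw+o(t_k)\Big\}. \tag{2.1}$$

Let $\bar y:=F(\bar x)$. The map $F$ is *semi-differentiable at $\bar x$ in direction $w$*, with semi-derivative $v=\mathrm dF(\bar x)(w)$, if for every $t_k\downarrow0$
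$$x_k=\bar x+t_kw+o(t_k)\quad\Longrightarrow\quad F(x_k)=\bar y+t_kv+o(t_k). \tag{2.2}$$

The *directional metric subregularity* condition of [10, Definition 3.3] asks for some $\kappa>0$ such that
$$\operatorname{dist}(\bar x+tw;\operatorname{dom}f)\le\kappa\operatorname{dist}\big(F(\bar x+tw);\operatorname{dom}g\big)\quad\text{for all small }t\ge0. \tag{2.3}$$

Finally, $g$ is *Lipschitz continuous around $\bar y$ relative to its domain* if it is $\ell$-Lipschitz on $V:=U\cap\operatorname{dom}g$ for some $\ell\ge0$ and some neighborhood $U$ of $\bar y$. In this case, following [9], put
$$h(y):=\inf_{u\in V}\big\{g(u)+\ell\|y-u\|\big\},\qquad y\in\mathbb R^m. \tag{2.4}$$
Each function in the braces majorizes $g$ on $V$ and equals $g$ at $y=u$, so $h=g$ on $V$. As an infimum of $\ell$-Lipschitz functions that is finite at $\bar y$, the function $h$ is finite and $\ell$-Lipschitz on $\mathbb R^m$.

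## 3 First-order variational analysis along tangent scales

The tangent cone records whether a set can be approached in a given direction. We also record the step sizes at which this happens.

**Definition 3.1 (tangent scales).** For a set $C$, a point $\bar x\in C$ and a direction $w$, let
$$S_C(\bar x,w):=\big\{(t_k)\ \big|\ t_k\downarrow0,\ \ \operatorname{dist}(\bar x+t_kw;C)=o(t_k)\big\}.$$
Equivalently, a sequence $t_k\downarrow0$ belongs to $S_C(\bar x,w)$ if $C$ contains points $x_k=\bar x+t_kw+o(t_k)$.

### 3.1 The chain rule via a function of one variable

The first step requires no qualification condition.

**Lemma 3.2 (one-variable formula for the subderivative).** *Let $f=g\circ F$ be finite at $\bar x$, and let (2.2) hold. Let $h:\mathbb R^m\to\mathbb R$ be a Lipschitz function that agrees with $g$ on $\operatorname{dom}g$ near $\bar y$, and define $q$ by (1.4). Then*
$$\mathrm df(\bar x)(w)=\inf\Big\{\liminf_{k\to\infty}q(t_k)\ \Big|\ (t_k)\in S_{\operatorname{dom}f}(\bar x,w)\Big\}. \tag{3.1}$$

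**Proof.** The sequences $(t_k)$ that occur in (2.1) are exactly the members of $S_{\operatorname{dom}f}(\bar x,w)$. For any accompanying points $x_k$, we have $F(x_k)\in\operatorname{dom}g$ and, by (2.2), $F(x_k)=\bar y+t_kv+o(t_k)$. Since $h$ is Lipschitz, for large $k$ we get
$$f(x_k)=h\big(F(x_k)\big)=h(\bar y+t_kv)+o(t_k)=f(\bar x)+t_kq(t_k)+o(t_k).$$
Substituting this into (2.1) gives (3.1). ∎

**Theorem 3.3 (subderivative chain rule, [10, Theorem 3.4]).** *Let $f=g\circ F$ be finite at $\bar x$. Suppose that $g$ is Lipschitz continuous around $F(\bar x)$ relative to its domain, that $F$ is semi-differentiable at $\bar x$ in direction $w$, and that (2.3) holds. Then*
$$\mathrm df(\bar x)(w)=\mathrm dg\big(F(\bar x)\big)\big(\mathrm dF(\bar x)(w)\big).$$

**Proof.** Take $h$ from (2.4). Apply Lemma 3.2 to $g\circ F$ at $(\bar x,w)$ and to $g\circ\mathrm{id}$ at $(\bar y,v)$. The function $q$ is the same in both cases, so it suffices to show that
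$$S_{\operatorname{dom}f}(\bar x,w)=S_{\operatorname{dom}g}(\bar y,v). \tag{3.2}$$
The inclusion "$\subseteq$" follows from (2.2), because $F$ maps $\operatorname{dom}f$ into $\operatorname{dom}g$. The inclusion "$\supseteq$" follows from (2.3) and (2.2), which give
$$\operatorname{dist}(\bar x+t_kw;\operatorname{dom}f)\le\kappa\operatorname{dist}\big(F(\bar x+t_kw);\operatorname{dom}g\big)\le\kappa\operatorname{dist}(\bar y+t_kv;\operatorname{dom}g)+o(t_k) \tag{3.3}$$
for every $t_k\downarrow0$ and all large $k$. ∎

**Remark 3.4 (comparison with the earlier proof).** The proof in [10] is already elementary. At the cost of formula (2.4), the present proof dispenses with four of its steps:

- the separate derivation of the lower inequality,
- the discussion of the values $\pm\infty$,
- the choice of a minimizing sequence and its correction to a feasible one,
- the comparison of the two sequences through a $\liminf$–$\limsup$ splitting.

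The hypotheses are also decoupled. Lipschitz continuity serves only to obtain (3.1), and subregularity serves only to obtain (3.3). In particular, Theorem 3.3 remains true with (2.3) replaced by the weaker condition (3.2). This covers Example 2.2, where both sides of (3.2) contain every sequence $t_k\downarrow0$. No closedness or compactness is used, so the proof holds verbatim in normed spaces.

The next result is not part of the proof of Theorem 3.3. It shows that (3.2) is the exact requirement on the domains.

**Proposition 3.5 (the weakest qualification condition).** *Let (2.2) hold with $v\ne0$. Let $D\subseteq\mathbb R^m$ contain $\bar y$, and put $\Omega:=F^{-1}(D)$. Then (1.3) holds for every $g$ that has domain $D$ and is Lipschitz on $D$ if and only if $S_\Omega(\bar x,w)=S_D(\bar y,v)$.*

**Proof.** Sufficiency and the inclusion "$\subseteq$" were shown above. For the remaining inclusion, assume (1.3) for all such $g$, and fix $(t_k)\in S_D(\bar y,v)$ and $\varepsilon\in(0,\|v\|/2)$. By (2.2), there is $r\in(0,\varepsilon)$ such that
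$$\|F(\bar x+su)-\bar y-sv\|\le\varepsilon s\quad\text{whenever }0\le s\le r,\ \ \|u-w\|\le r. \tag{3.4}$$
Let $K$ be the set of these points $\bar x+su$, and choose
$$h:=-\operatorname{dist}\big(\,\cdot\,;F(\Omega\cap K)\big),\qquad g:=h+\delta_D.$$
Then $f=g\circ F$ vanishes on $\Omega\cap K$. Every sequence $(x_k)$ in (2.1) eventually lies in this set, so $\mathrm dg(\bar y)(v)=\mathrm df(\bar x)(w)\ge0$.

Lemma 3.2, applied to $g\circ\mathrm{id}$, now gives $\liminf_k q(t_k)\ge0$. This says that $\operatorname{dist}(\bar y+t_kv;F(\Omega\cap K))=o(t_k)$. Hence there are $s_k,u_k$ as in (3.4) with
$$\bar x+s_ku_k\in\Omega,\qquad F(\bar x+s_ku_k)=\bar y+t_kv+o(t_k).$$
By (3.4), we have $|s_k-t_k|\,\|v\|\le\varepsilon s_k+o(t_k)$, and in particular $s_k\le2t_k+o(t_k)$. Therefore
$$\operatorname{dist}(\bar x+t_kw;\Omega)\le|s_k-t_k|\,\|w\|+\varepsilon s_k\le2\varepsilon\Big(1+\frac{\|w\|}{\|v\|}\Big)t_k+o(t_k).$$
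Since $\varepsilon$ can be arbitrarily small, $(t_k)\in S_\Omega(\bar x,w)$. ∎

In the excluded case $v=0$ we have $q\equiv0$. Lemma 3.2 then shows that (1.3) holds exactly when $S_\Omega(\bar x,w)\neq\emptyset$, that is, when $w\in T_\Omega(\bar x)$.

**Remark 3.6 (a caution about sums).** Lower limits are not additive, so the sum rule deduced from the chain rule in [10, Corollary 3.10] needs a further assumption. For instance, the Lipschitz function $\varphi(x):=x\sin(\ln|x|)$, with $\varphi(0):=0$, satisfies $\mathrm d\varphi(0)(1)=\mathrm d(-\varphi)(0)(1)=-1$, although $\varphi+(-\varphi)=0$. Theorem 3.3 is not affected.

## 4 Subderivative Method

Let $f:\mathbb R^n\to\overline{\mathbb R}$ be calm from below at each $x\in\operatorname{dom}f$, meaning that $f(y)\ge f(x)-c\|y-x\|$ for some $c$ and all $y$ near $x$. Then $\mathrm df(x)$ is lower semicontinuous, positively homogeneous, and nowhere $-\infty$. Given $x_0\in\operatorname{dom}f$, $\varepsilon\ge0$ and $\mu\in(0,1)$, the method of [10] with Armijo backtracking repeats the following steps.

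> 1. **(Direction Search)** Let $w_k$ minimize $\mathrm df(x_k)$ on the closed unit ball, and put $\sigma_k:=-\mathrm df(x_k)(w_k)$.
> 2. **(Termination)** Stop if $\sigma_k\le\varepsilon$.
> 3. **(Line Search)** Let $\alpha_k$ be the first $t$ among $1,\mu,\mu^2,\dots$ with $f(x_k+tw_k)-f(x_k)<-t\sigma_k/2$.
> 4. **(Update)** Put $x_{k+1}:=x_k+\alpha_kw_k$.

### 4.1 Convergence Analysis

The proof in [10] derives a sufficient-decrease estimate at every iteration. It is shorter to select one iteration with a small decrease first, and to examine only that one.

**Theorem 4.1 (convergence rate, [10, Theorems 4.7 and 4.8]).** *Suppose that $f\ge f^*\in\mathbb R$ and that, for some $L\ge0$,*
$$f(y)\le f(x)+\mathrm df(x)(y-x)+\tfrac L2\|y-x\|^2\quad\text{whenever }f(x)\le f(x_0),\ \ \|y-x\|\le1. \tag{4.1}$$
*Then every line search terminates. If iterations $0,\dots,N$ are carried out and $N+1\ge2(f(x_0)-f^*)$, then*
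$$\min_{0\le k\le N}|\mathrm df(x_k)(w_k)|\le\sqrt{\frac{f(x_0)-f^*}{M(N+1)}},\qquad M:=\min\Big\{\frac12,\frac{\mu}{2L}\Big\},$$
*where $M=1/2$ if $L=0$.*

**Proof.** Accepted steps decrease $f$, so (4.1) applies at every iterate. If a trial step $t\le1$ is rejected at $x_k$, then
$$-t\sigma_k/2\le f(x_k+tw_k)-f(x_k)\le-t\sigma_k+Lt^2/2,$$
and so $\sigma_k\le Lt$. Since $\sigma_k>0$, the line search terminates.

Put $\eta:=2(f(x_0)-f^*)/(N+1)\le1$. Some iteration $k\le N$ decreases $f$ by at most $\eta/2$, and for this $k$ we have $\alpha_k\sigma_k\le\eta$. If $\alpha_k=1$, then $\sigma_k^2\le\eta^2\le\eta$. Otherwise $\alpha_k/\mu$ was rejected, so $\sigma_k^2\le L\alpha_k\sigma_k/\mu\le L\eta/\mu$. In both cases $\sigma_k^2\le\eta/(2M)$, which is the claim. ∎

The hypotheses of either convergence theorem in [10] imply (4.1), so both follow with the same constant. The semi-differentiability assumed in [10, Theorem 4.8] is not needed, and the threshold for $N$ is now explicit.

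**Concluding remarks:** For a relatively Lipschitz outer function, the subderivative of a composition is determined by the scalar function $q$ and by the tangent scales of the domain. A semi-differentiable inner map leaves $q$ unchanged, and directional metric subregularity ensures that no scales are lost. These two facts prove the chain rule. When the semi-derivative is nonzero, any loss of scales makes the rule fail for some outer function.
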